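# Consistency and Separation Rates of the Marginal Goodness-of-Fit Test for Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The goodness-of-fit test of Kremling and Dikta compares the empirical distribution of a response with the marginal distribution implied by a fitted regression model. It is shown that this one-dimensional comparison detects every misspecified regression function, in any dimension, in a large class of generalized linear models with known dispersion. Its worst-case sensitivity, however, depends strongly on the response family and on the estimator. In negative binomial and gamma regression, the separation radius equals the optimal $n^{-1/4}$ up to logarithmic factors. In Poisson regression with means in $[a,b]$ and maximum likelihood estimation, it is $\exp\{-(\operatorname{artanh}\sqrt{a/b}+o(1))\log n/\log\log n\}$, which decreases more slowly than any power of $n$. Refitting only the intercept by least squares reduces it to the exact order $n^{-1/4}\log n/\log\log n$.

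*Keywords:* Model checking, Marginal calibration, Poisson regression, Separation rate, Parametric bootstrap

## 1. Introduction

A fitted regression model is often checked by comparing the observed frequencies of the response with those that the model predicts. Since the covariates are averaged out, this is usually regarded as a check of the distribution family. In this paper, we ask whether it also checks the regression function, and how large an error in that function it can overlook.

The test problem is the following. Let $\{P_\mu:\mu\in\Omega\}$ be a natural exponential family indexed by its mean, with distribution functions $F(\cdot|\mu)$ and variance function $V$. Any dispersion parameter is taken as known. We observe i.i.d. copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$. The vector $X\in\mathbb R^p$ has law $H$ and first component $1$, and $Y$ given $X$ has law $P_{m(X)}$. For a link function $g$, we consider
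$$H_0: m\in\{m_\beta\}_\beta\quad\text{vs.}\quad H_1: m\notin\{m_\beta\}_\beta,\qquad m_\beta(x)=g^{-1}(\beta^Tx).$$

Tests designed for this problem weight the residuals by functions of the covariates. The conditional Kolmogorov test of Andrews (1997) uses
$$\nu_n(t,x)=\frac1{\sqrt n}\sum_{i=1}^n\big(I_{\{Y_i\le t\}}-F(t|m_{\hat\beta_n}(X_i))\big)I_{\{X_i\le x\}}.\tag{1}$$
Stute and Zhu (2002) cumulate residuals along the fitted index, Janková et al. (2020) learn the weights from the data, and Delgado and Raiola (2026) use data-dependent partitions.

Kremling and Dikta (2025) drop the indicator $I_{\{X_i\le x\}}$, which degenerates when there are many covariates. We call the result the *marginal test*. It formalizes a comparison known from marginal calibration (Gneiting et al., 2007), rootograms (Kleiber and Zeileis, 2016) and quantile band plots (Wilson and Einbeck, 2021). Their consistency theorem assumes that the law of $Y$ differs from every marginal law in the model, and they leave a theoretical power comparison with (1) open. We are not aware of a result on consistency against all regression functions, or on separation rates, for marginal comparisons.

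There is reason to expect little. The law of $Y$ determines at most the law of $m(X)$, and many regression functions share that law. Unlinked regression therefore imposes restrictions such as monotonicity (Balabdaoui et al., 2021), and even then the minimax rate is logarithmic (Rigollet and Weed, 2019). The marginal test, however, receives a little linked information through the equations that define $\hat\beta_n$. We show that one of these equations suffices. With $\ell_n=\log n/\log\log n$, the results are as follows.

- Under maximum likelihood, the test is consistent against every wrong regression function.
- In negative binomial and gamma regression, it is minimax optimal over bounded alternatives up to logarithmic factors.
- In Poisson regression, it misses smooth alternatives of size $e^{-A\ell_n}=n^{-o(1)}$. We find the sharp constant $A$.
- A closed-form change of the intercept, without hyperparameters, improves the Poisson radius to the exact order $n^{-1/4}\ell_n$.

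The Poisson proofs use polynomial approximation and moment matching, as developed for functional estimation by Lepski et al. (1999) and Wu and Yang (2016). The additional difficulty here is that the alternatives must also solve the estimating equations exactly.

Section 2 defines the test and its separation radius. Section 3 establishes consistency. Sections 4 and 5 give the rates for the maximum likelihood estimator (MLE) and for the modified estimator. Section 6 contains examples, and the proofs are in the appendix.

## 2. Definition of the test and its separation radius

The marginal test is based on the process
$$\tilde\alpha_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\big(I_{\{Y_i\le t\}}-F(t|m_{\hat\beta_n}(X_i))\big),\qquad t\in\mathbb R.$$
Its bootstrap version $\tilde\alpha_n^*$ is obtained by keeping the covariates, drawing responses from the fitted model and estimating $\beta$ again. Let $\|\cdot\|$ be the supremum norm and $c_n$ the conditional $(1-\alpha)$-quantile of $\|\tilde\alpha_n^*\|$. The test rejects if $\|\tilde\alpha_n\|>c_n$. Estimators are defined arbitrarily on events where they do not exist.

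For the results on rates, fix $0<a<b$ and $0<\alpha<\gamma<1$. Let $\mathcal M$ be the set of all measurable $m$ with values in $[a,b]$. Put $d(m)=\inf_\beta\|m-m_\beta\|_2$, where $\|\cdot\|_2$ is the norm of $L^2(H)$. The *separation radius* of a test is
$$\rho_n=\sup\{d(m):m\in\mathcal M,\ \mathbb P_m(\text{the test rejects})\le\gamma\}.$$
It is the size of the largest misspecification against which the power does not exceed $\gamma$. Inside expectations, we abbreviate $m(X)$ to $m$.

## 3. Consistency of the test

Let $g$ be continuously differentiable on the open interval $\Omega$, with $g'\neq0$. The weight function of the likelihood equations is $\omega=1/(Vg')$.

**Assumption M1.**

(i) The mixture $\int P_\mu\,G(d\mu)$ determines the probability measure $G$.

(ii) The function $\omega$ is constant or strictly monotone.

Part (i) holds for the Poisson, negative binomial, normal, gamma and inverse Gaussian families, by the uniqueness theorems for Laplace transforms and Hausdorff moments; compare Teicher (1961). Part (ii) holds for all canonical links and for the negative binomial family with log link. It also holds for the log link and all power links if $V$ is a power of $\mu>0$.

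**Assumption E1.** We have $c_n=o_{\mathbb P}(\sqrt n)$, and $\hat\beta_n$ converges in probability to a solution $\beta_1$ of
$$\mathbb E\big[(Y-m_\beta(X))\,\omega(m_\beta(X))\,X\big]=0.\tag{2}$$

This is the usual behavior of the MLE under misspecification. It is verified in the appendix for the models of Section 4. The following theorem also allows the true mean to depend on unobserved variables.

**Theorem 1.** *Let $M$ be an $\Omega$-valued random variable such that $Y$ given $(X,M)$ has law $P_M$. Under Assumptions M1 and E1, either $M=m_{\beta_1}(X)$ almost surely, or*
$$\lim_{n\to\infty}\mathbb P(\|\tilde\alpha_n\|>c_n)=1.$$

Taking $M=m(X)$ gives consistency against all of $H_1$. The reason is an identity that also governs the rates. For a differentiable function $q$, write
$$B_q(u,v)=q(u)-q(v)-q'(v)(u-v).$$
Choose a strictly convex $q$ with $q'=\pm g$ if $\omega$ is constant, and with $q'=\pm\omega$ otherwise. For $m_1=m_{\beta_1}$, equation (2) gives $\mathbb E[q'(m_1)(m-m_1)]=0$. Whenever the expectations exist, it follows that
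$$\mathbb E[B_q(m,m_1)]=\mathbb E[q(m)]-\mathbb E[q(m_1)].\tag{3}$$
The left-hand side measures the distance between the two functions. The right-hand side involves only their laws.

## 4. Separation rates under maximum likelihood

From now on, $g=\log$. We consider the Poisson family, the negative binomial family with $V(\mu)=\mu+\mu^2/r$, and the gamma family with $V(\mu)=\mu^2/r$, where $r>0$ is known.

**Assumption D1.** $X$ is bounded, $\mathbb E[XX^T]$ is invertible, and $H$ has no atoms.

We first record a benchmark. Its proof is a standard randomization argument, as in Baraud (2002) and Ingster and Suslina (2003).

**Theorem 2.** *Under Assumption D1, in each of the three families, every sequence of tests of asymptotic level $\alpha$ satisfies $\liminf_n n^{1/4}\rho_n>0$.*

In two of the families, the marginal test nearly attains this bound.

**Theorem 3.** *Under Assumption D1, the marginal test with the MLE satisfies $\rho_n=O(n^{-1/4}\sqrt{\log\log n})$ in the negative binomial family and $\rho_n=O(n^{-1/4}\sqrt{\log n})$ in the gamma family.*

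In these families, $q(\mu)$ is the expectation of a slowly growing function of $Y$. The right-hand side of (3) can therefore be read off from the marginal distribution functions. In the Poisson family, $q(\mu)=\mu\log\mu-\mu$ has no unbiased estimator, because Poisson expectations are analytic at $\mu=0$. To show that this causes an actual loss of power, we need one well-behaved direction in the covariate space.

**Assumption D2.** There is a linear combination $Z$ of the components of $X$ with the following properties.

(i) The support of $Z$ is a nondegenerate interval, and $\mathbb P(Z\in J)\ge c|J|^s$ for some $c,s>0$ and all subintervals $J$.

(ii) $\mathbb E[X|Z]$ is affine in $Z$.

For example, it suffices that one covariate is independent of the others and is supported on an interval on which its density is bounded away from zero.

**Theorem 4.** *In the Poisson family, under Assumptions D1 and D2, the marginal test with the MLE satisfies*
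$$\lim_{n\to\infty}\frac{\log\rho_n}{\ell_n}=-\operatorname{artanh}\sqrt{a/b}.$$
*Moreover, for every $A>\operatorname{artanh}\sqrt{a/b}$, there are a parameter $\beta_0$ and alternatives $m_n=m_{\beta_0}+h_n\circ m_{\beta_0}\in\mathcal M$ such that*

*(i) $d(m_n)\ge e^{-A\ell_n}$ for large $n$;*

*(ii) $h_n$ and each of its derivatives tend to zero uniformly on the support of $m_{\beta_0}(X)$;*

*(iii) under $m_n$, the process $\tilde\alpha_n$ has the same weak limit as under $m_{\beta_0}$, and the power tends to $\alpha$.*

By (ii), the overlooked alternatives are Poisson generalized linear models with a slightly different link, so smoothness restrictions do not remove the problem. By (iii), neither does replacing the supremum norm by another continuous functional. Assumption D2 is used only for the lower bound on $\rho_n$.

## 5. A rescaled estimator for Poisson regression

Identity (3) suggests choosing an estimating equation that leads to a better function $q$. Let $\hat m_i$ be the fitted means under maximum likelihood, and replace them by
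$$\check m_i=\hat m_i\,\frac{\sum_jY_j\hat m_j}{\sum_j\hat m_j^2}.\tag{4}$$
This changes only the intercept. The same step is applied to every bootstrap sample.

**Theorem 5.** *In the Poisson family, under Assumption D1, the marginal test with the estimator (4) has asymptotic level $\alpha$, and $\rho_n=O(n^{-1/4}\ell_n)$. If Assumption D2 also holds, then*
$$\rho_n\asymp n^{-1/4}\,\frac{\log n}{\log\log n}.$$

The rescaling makes (3) valid with $q(\mu)=\mu^2$. Its effect is also visible in the sample, where
$$-2\sqrt n\sum_{t=0}^\infty t\,\tilde\alpha_n(t)=\sum_{i=1}^n\big((Y_i-\check m_i)^2-Y_i\big).$$
The right-hand side has the form of the overdispersion score of Dean and Lawless (1989). That a wrong mean inflates such scores is classical. Step (4) turns this score into a linear functional of the marginal process.

The same calculation gives a comparison with the process (1).

**Proposition 6.** *In the Poisson family, under Assumption D1, the parametric bootstrap test based on $\sup_{t,x}|\nu_n(t,x)|$ and the MLE satisfies $\rho_n=O(n^{-1/4}\ell_n)$.*

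Thus, under maximum likelihood, dropping the covariate indicators from (1) costs the entire polynomial rate, and one rescaling step recovers it.

## 6. Examples

Let $X=(1,Z)$ with $Z$ uniform on $[0,1]$.

**A marginal law that belongs to the model.** Let $Y$ be conditionally Poisson with mean $\exp|2Z-1|$. This mean has the same law as $e^Z$, so the marginal law of $Y$ is exactly that of a log-linear model. Assumption H1 of Kremling and Dikta (2025) therefore fails. By Theorem 1, the power nevertheless tends to one.

**Binary responses.** In logistic regression, the likelihood equation for the intercept gives $\tilde\alpha_n\equiv0$. Hence Assumption M1(i) cannot be dropped.

**Estimated dispersion.** Let $Y=\Phi^{-1}(|2Z-1|)+\varepsilon$ with independent standard normal $\varepsilon$. Then $Y\sim N(0,2)$, and $Y$ is uncorrelated with $Z$. A normal linear model with estimated variance converges to a fit with exactly this marginal law. The restriction to known dispersion is therefore essential for identification from the marginal law.

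The rates above are asymptotic worst-case statements for fixed $p$. They do not say at which sample sizes the estimator (4) becomes preferable, and we do not claim that the logarithmic factors in Theorem 3 are sharp.

## Appendix A. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $m$ or the degree $k$ used below. If $k\sim x\ell_n$ with $x>0$, then $k!$ and $k^k$ are both $n^{x+o(1)}$, while $C^k=n^{o(1)}$.

**Proof of Theorem 1.** Put $M_1=m_{\beta_1}(X)$ and $D(t)=\mathbb E[F(t|M)-F(t|M_1)]$. For fixed $t$, the function $F(t|m_\beta(x))$ is bounded and continuous in $\beta$. The law of large numbers and dominated convergence give $n^{-1/2}\tilde\alpha_n(t)\to D(t)$ in probability. So the power tends to one unless $D\equiv0$.

Suppose that $D\equiv0$. By Assumption M1(i), $M$ and $M_1$ have the same law. With $q$ as in Section 3,
$$q(M)-q(M_1)=q'(M_1)(M-M_1)+B_q(M,M_1).$$
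The first term on the right is integrable with mean zero. To see this, multiply (2) by $\beta_1^T$ if $\omega$ is constant, take its first component otherwise, and condition on $(X,M)$. Hence the left-hand side has expectation $\mathbb E[B_q(M,M_1)]\in[0,\infty]$.

As in Simons (1977), truncate $q(M)$ and $q(M_1)$ at $\pm j$. The difference of the truncated variables has mean zero. As $j\to\infty$, its positive and negative parts increase to those of $q(M)-q(M_1)$. Therefore $\mathbb E[B_q(M,M_1)]=0$, and strict convexity gives $M=M_1$ almost surely. ∎

The next two lemmas reduce the rates to deterministic problems. Assumption D1 is in force from here on. Up to terms free of $\eta=\log\mu$, the three log-likelihoods are
$$\Lambda(y,\eta)=y\eta-e^\eta,\qquad y\eta-(y+r)\log(r+e^\eta),\qquad -r(ye^{-\eta}+\eta).$$
Put $Q_m(\beta)=\mathbb E[\Lambda(m,\beta^TX)]$. Its gradient is the left-hand side of (2).

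**Lemma A.1.** *For $m\in\mathcal M$, the function $Q_m$ has a unique maximizer $\beta(m)$, which is bounded uniformly in $m$. Write $m_1=m_{\beta(m)}$.*

*(i) For $\beta$ in a bounded set, $|\beta(m)-\beta|\le C|\nabla Q_m(\beta)|\le C\|m-m_\beta\|_2$.*

*(ii) $d(m)\le\|m-m_1\|_2\le Cd(m)$.*

*(iii) If $d(m_n)\to0$ and $\tau>0$, then $m_{\beta(m_n)}(X)\in[a-\tau,b+\tau]$ almost surely for large $n$.*

*Proof.* For $y\in[a,b]$, we have $\Lambda(y,\eta)\le C-c|\eta|$, and $-\partial_\eta^2\Lambda$ is bounded away from zero on bounded sets. By Assumption D1, $\mathbb P(|u^TX|\ge c)\ge c$ for all unit vectors $u$. So $Q_m(\beta)\le C-c|\beta|$, while $Q_m(0)\ge-C$. Also, $Q_m$ is strongly concave on bounded sets, uniformly in $m$. This proves the first assertion and (i).

For bounded $\beta$, part (i) gives $\|m-m_1\|_2\le C\|m-m_\beta\|_2$. For large $|\beta|$, we have $m_\beta(X)\notin[a/2,2b]$ with probability at least $c$. Then $\|m-m_\beta\|_2\ge c$, and the same inequality holds. This proves (ii).

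By (ii), every limit point $\beta_0$ of $\beta(m_n)$ satisfies $a\le m_{\beta_0}(X)\le b$ almost surely. Since $X$ is bounded, (iii) follows. ∎

Let $\bar m$ denote the population fit. Thus $\bar m=m_1$ for the MLE, and $\bar m=m_1\mathbb E[mm_1]/\mathbb E[m_1^2]$ for the estimator (4). In both cases, $\bar m=m_{\bar\beta(m)}$ with $\bar\beta(m)$ uniformly bounded. Define
$$D_m(t)=\mathbb E[F(t|m)-F(t|\bar m)].$$

**Lemma A.2.** *For either estimator and any sequence $m_n\in\mathcal M$, the following holds.*

*(i) If the power at $m_n$ is at most $\gamma$ for all large $n$, then $\|D_{m_n}\|=O(n^{-1/2})$.*

*(ii) If $\|m_n-m_{\beta_0}\|_2\to0$ and $\sqrt n\|D_{m_n}\|\to0$, then $\tilde\alpha_n$ converges weakly to its null limit $\tilde\alpha_\infty$ at $\beta_0$, and the power tends to $\alpha$.*

*Proof.* We use the following case of Pollard (1990, Section 7 and Theorem 10.6); see also Kosorok (2008, Theorem 11.16). Let $A_{n1},\dots,A_{nn}$ be independent random distribution functions, and put $G_n=n^{-1/2}\sum_i(A_{ni}-\mathbb EA_{ni})$. Then $\mathbb E\|G_n\|\le C$. If the covariances converge and $n^{-1}\sum_i\mathbb E(A_{ni}(s)-A_{ni}(t))^2$ converges uniformly in $(s,t)$, then $G_n$ is asymptotically tight.

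By passing to subsequences, we may assume that $\beta_n=\bar\beta(m_n)$ converges to some $\beta_0$. In case (ii), this is the given $\beta_0$ by Lemma A.1(i). We first show that
$$\sqrt n(\hat\beta_n-\beta_n)=n^{-1/2}\sum_iL_n(X_i,Y_i)+o_{\mathbb P}(1),\tag{A.1}$$
where $L_n$ is centered and affine in $y$, with uniformly bounded coefficients.

The log-likelihood is concave, its second and third derivatives are locally bounded by $C(1+Y)$, and all moments of $Y$ are bounded uniformly in $n$. A quadratic expansion therefore gives (A.1) for the MLE, with
$$L_n(x,y)=-\big(\nabla^2Q_{m_n}(\beta_n)\big)^{-1}x\,\partial_\eta\Lambda(y,\beta_n^Tx).$$
For (4), a Taylor expansion of the logarithm of the ratio adds a term of the same form to the first component. In case (ii), the coefficients converge uniformly to those of a function $L_0(x,y)=b_0(x)(y-m_{\beta_0}(x))$ with smooth $b_0$. For (4), the added term has the limit
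$$\big\{m_{\beta_0}(x)(y-m_{\beta_0}(x))-\mathbb E[m_{\beta_0}^2X]^TL_0^{\rm MLE}(x,y)\big\}\big/\,\mathbb E[m_{\beta_0}^2].$$

On bounded sets, the functions $\partial_\beta F(t|m_\beta(x))$ are bounded and Lipschitz in $(\beta,x)$, uniformly in $t$. Their sample averages at parameters tending to $\beta_0$ thus converge uniformly to $W(t)=\mathbb E[\partial_\beta F(t|m_{\beta_0}(X))]$. Consequently, uniformly in $t$,
$$\tilde\alpha_n(t)=\sqrt nD_{m_n}(t)+n^{-1/2}\sum_i\big(\xi_{ni}(t)-\mathbb E\xi_{ni}(t)\big)+o_{\mathbb P}(1),$$
where
$$\xi_{ni}(t)=I_{\{Y_i\le t\}}-F(t|m_{\beta_n}(X_i))-W(t)^TL_n(X_i,Y_i).$$
The first two terms of $\xi_{ni}$ are random distribution functions, and the third is finite-dimensional. So the centered sum is $O_{\mathbb P}(1)$. In case (ii), the required second moments converge uniformly, because $F(t|\mu)$ is locally Lipschitz in $\mu$, uniformly in $t$. Tightness and Lyapunov's theorem then give $\tilde\alpha_n\Rightarrow\tilde\alpha_\infty$.

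For the bootstrap, pass to a further subsequence along which $\hat\beta_n\to\beta_0$ and the empirical law of the covariates converges weakly to $H$, almost surely. Conditionally on the data, the same expansion holds without drift. All functions of $x$ that are averaged are uniformly bounded and Lipschitz, so their averages converge uniformly. The null summands are centered given $X$, so the fixed design yields the same limiting covariance. Hence $\tilde\alpha_n^*\Rightarrow\tilde\alpha_\infty$, in case (i) as well as in case (ii).

The process $\tilde\alpha_\infty$ is not zero, because $I_{\{Y\le1\}}$ is not affine in $Y$. The supremum norm of a nonzero, tight, centered Gaussian process has a continuous distribution function that is strictly increasing on $[0,\infty)$ (Davydov et al., 1998, Section 11). So $c_n$ converges to the $(1-\alpha)$-quantile of $\|\tilde\alpha_\infty\|$. Both claims follow. ∎

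Since $a$ and $b$ are arbitrary, part (ii) with $m_n=m_{\beta_0}$ shows that the test has asymptotic level $\alpha$ for either estimator. For upper bounds on $\rho_n$, part (i) shows that it suffices to bound $d(m)$ along sequences with $\|D_m\|=O(n^{-1/2})$.

**Proof of Theorem 2.** Fix $\mu_0\in(a,b)$ and let $\epsilon=c_0n^{-1/4}$. The map $\mu\mapsto dP_\mu/dP_{\mu_0}$ is twice continuously differentiable in $L^2(P_{\mu_0})$ near $\mu_0$. So $\bar P=(P_{\mu_0+\epsilon}+P_{\mu_0-\epsilon})/2$ satisfies $\chi^2(\bar P,P_{\mu_0})\le C\epsilon^4$. For small $c_0$, the $n$-fold products are within $(\gamma-\alpha)/2$ in total variation.

Partition $\mathbb R^p$ into $N$ sets of $H$-measure $1/N$. Let $m=\mu_0\pm\epsilon$, with independent fair signs on these sets. With probability at least $1-n^2/N$, the $X_i$ fall into different sets. Given such covariates, and averaged over the signs, the responses are i.i.d. with law $\bar P$. The average power is therefore at most $(\alpha+\gamma)/2+o(1)+n^2/N$.

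Let $m_{\beta_0}\equiv\mu_0$. The mean of $|\nabla Q_m(\beta_0)|^2$ over the signs is $O(1/N)$. By Lemma A.1, $d(m)\ge c\epsilon$ with probability tending to one as $N\to\infty$. For large $N$, some choice of signs thus has $d(m)\ge c\epsilon$ and power at most $\gamma$. ∎

**Proof of Theorem 3.** In the negative binomial family, (3) holds with $q(\mu)=-\log(1+\mu/r)$. Differentiating the total mass with respect to $r$, at fixed success probability, gives
$$\sum_{t=0}^\infty\frac{1-F(t|\mu)}{r+t}=\log(1+\mu/r).$$
Since $q''\ge c$ on the relevant range and $|D_m(t)|\le Ce^{-ct}$, splitting the sum at $t=C\log n$ yields
$$c\,d(m)^2\le\sum_{t=0}^\infty\frac{D_m(t)}{r+t}\le C\|D_m\|\log\log n+C/n.$$

In the gamma family, (3) holds with $q=-\log$, and $\mathbb E_\mu[\log Y]-\log\mu$ is constant. Since $|D_m(t)|\le C\min(t^r,1/t)$, splitting the integral at $n^{-1/r}$ and $n$ yields
$$c\,d(m)^2\le\int_0^\infty\frac{D_m(t)}t\,dt\le C\|D_m\|\log n+C/n.$$
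Both claims follow from Lemma A.2(i). ∎

We turn to the Poisson family. For a function $D$ on $\mathbb N_0$, put
$$\zeta_j(D)=-j\sum_{t\ge0}(t)_{j-1}D(t),\qquad (t)_j=t(t-1)\cdots(t-j+1).$$

**Lemma A.3.** *Let $m$ and $\bar m$ be bounded by $B$.*

*(i) $|D_m(t)|\le B^{t+1}/(t+1)!$ for $t\in\mathbb N_0$, and $\mathbb E[m^j]-\mathbb E[\bar m^j]=\zeta_j(D_m)$ for $j\ge1$.*

*(ii) Suppose that $D^\circ(t)=0$ for $t\ge k$, and that $\zeta_j(D_m)=\zeta_j(D^\circ)$ for $1\le j\le k$. Then $\|D_m-D^\circ\|\le2(2B)^{k+1}/(k+1)!$.*

*Proof.* Part (i) follows from $\mathbb E_\mu[(Y)_j]=\mu^j$, Markov's inequality and summation by parts.

For (ii), fix $t$ and let $\psi_j$ be the $j$th forward difference of $y\mapsto I_{\{y\le t\}}$. Then $\partial_\mu^jF(t|\mu)=\mathbb E_\mu[\psi_j(Y)]$ and $|\psi_j|\le2^j$. By Taylor's formula at $\mu=0$, the value $D_m(t)$ differs from $\sum_{j=1}^k\psi_j(0)\zeta_j(D_m)/j!$ by at most the stated bound.

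This sum equals $D^\circ(t)$. Indeed, $D^\circ$ is the distribution function of a signed measure on $\{0,\dots,k\}$ with total mass zero and factorial moments $\zeta_j(D^\circ)$. It remains to integrate Newton's formula $I_{\{y\le t\}}=\sum_j\psi_j(0)(y)_j/j!$ against this measure. ∎

We also need some facts on polynomials. For a nondegenerate interval $I=[a',b']\subset(0,\infty)$, let $\|\cdot\|_\infty$ be the supremum norm on $I$, and put
$$R=\frac{\sqrt{b'}+\sqrt{a'}}{\sqrt{b'}-\sqrt{a'}},\qquad\text{so that}\quad\tfrac12\log R=\operatorname{artanh}\sqrt{a'/b'}.$$
The point $u=\frac{a'+b'}2+\frac{b'-a'}2\cos\varphi$ is a constant multiple of $|1+e^{i\varphi}/R|^2$. With $T_j$ denoting the Chebyshev polynomials of $I$, this gives
$$\log u=\text{const}+2\sum_{j\ge1}\frac{(-1)^{j+1}}{jR^j}T_j(u).\tag{A.2}$$
The series converges on a complex neighborhood of $I$. Let $\mathcal P_k$ be the space of polynomials of degree less than $k$, and let $s_k\in\mathcal P_k$ be the partial sum of (A.2). Then $\|\log-s_k\|_\infty\le CR^{-k}$, and $s_k'(u)\to1/u$ uniformly near $I$. By Chebyshev expansion, the absolute values of the monomial coefficients of any $P\in\mathcal P_k$ sum to at most $C^k\|P\|_\infty$.

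**Proof of Theorem 4, upper bound.** Consider a sequence $m=m_n$ with $\|D_m\|=O(n^{-1/2})$. Let $I$ contain the values of $m$ and $m_1$, and put $\epsilon=\|m-m_1\|_2$. Take $q'=s_k$. The likelihood equations give $\mathbb E[(m-m_1)\log m_1]=0$. Hence, for large $k$,
$$\mathbb E[q(m)]-\mathbb E[q(m_1)]=\mathbb E[B_q(m,m_1)]+\mathbb E[(s_k-\log)(m_1)\,(m-m_1)]\ge c\epsilon^2-CR^{-k}\epsilon.$$

Fix a small $\tau>0$. Lemma A.3(i) gives $|D_m(t)|\le C\|D_m\|^{1-\tau}e^{-\tau t}$. Thus $|\zeta_j(D_m)|\le(Ck)^k\|D_m\|^{1-\tau}$ for $j\le k$, where $C$ depends on $\tau$. Together with the coefficient bound, we obtain
$$c\epsilon^2-CR^{-k}\epsilon\le(Ck)^k\|D_m\|^{1-\tau}.$$
For $k=\lfloor(1-2\tau)\ell_n/2\rfloor$, the right-hand side is at most $n^{-\tau/2+o(1)}=o(R^{-2k})$. Therefore $d(m)\le\epsilon\le CR^{-k}$.

We apply this first with an interval that contains $[a,b]$ and the values of all fits, and conclude that $d(m_n)\to0$. By Lemma A.1(iii), we may then take $I=[a-\tau,b+\tau]$. Letting $\tau\downarrow0$ gives $\limsup_n\ell_n^{-1}\log\rho_n\le-\operatorname{artanh}\sqrt{a/b}$. ∎

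For the lower bounds, fix $I\subset(a,b)$. By Assumption D2, we can choose $\beta_0$ such that $U=m_{\beta_0}(X)$ has support $I$ and $\log U$ is affine in $Z$. Write $\langle f,h\rangle=\mathbb E[f(U)h(U)]$, with norm $\|\cdot\|_2$. For $m=U+h(U)\in\mathcal M$, Assumption D2(ii) and Lemma A.1(ii) give
$$\langle h,1\rangle=\langle h,\log\rangle=0\quad\Longrightarrow\quad\beta(m)=\beta_0\ \text{ and }\ d(m)\ge c\|h\|_2.\tag{A.3}$$

Let $K$ denote factors of the form $Ck^C$, and let $I_k$ be the $k^{-2}$-neighborhood of $I$. For $P\in\mathcal P_{2k}$, we have
$$\|P\|_\infty\le K\|P\|_2,\qquad\sup_{I_k}|P'|\le K\|P\|_2.\tag{A.4}$$
Indeed, Markov's polynomial inequality states that $\|P'\|_\infty\le Ck^2\|P\|_\infty$. So $|P|\ge\|P\|_\infty/2$ on a subinterval of length $ck^{-2}$, and Assumption D2(i) gives the first bound. The second follows because, outside $I$, we have $|P'|\le\|P'\|_\infty|T_{2k}|$, and $T_{2k}$ is bounded on $I_k$ uniformly in $k$.

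Let $\pi_k$ be the orthogonal projection of $\log$ onto $\mathcal P_k$, and put $e_k=\log-\pi_k$. For large $k$,
$$R^{-k}/K\le\|e_k\|_2\le\|e_k\|_\infty\le KR^{-k},\qquad 1/b\le\pi_k'\le1/a\ \text{ on }I_k.\tag{A.5}$$
The upper bound on $e_k$ and the bounds on $\pi_k'$ follow from (A.4) and $\|\pi_k-s_k\|_2\le CR^{-k}$. For the lower bound, note that the $k$th Chebyshev coefficient of $s_{2k}-\pi_k$ has modulus $2/(kR^k)$. Its supremum norm is therefore at least $1/(kR^k)$. Now apply (A.4) and $\|\log-s_{2k}\|_\infty\le CR^{-2k}$.

The next lemma removes the nonlinear effect of a small perturbation on the first $k$ moments.

**Lemma A.4.** *Fix $\theta\in(0,1)$ and let $k$ be large. For every $f\in C(I)$ with $\|f\|_\infty\le\theta^k$, there is a $v\in\mathcal P_k$, depending continuously on $f$, such that $\|v\|_\infty\le K\|f\|_\infty^2$ and $h=f+v$ satisfies*
$$\mathbb E[q(U+h(U))]-\mathbb E[q(U)]=\langle q',f\rangle\qquad\text{for all }q\in\mathcal P_{k+1}.\tag{A.6}$$

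*Proof.* Define $N(h)\in\mathcal P_k$ by
$$\langle N(h),P\rangle=-\mathbb E\int_0^{h(U)}\big(P(U+z)-P(U)\big)\,dz,\qquad P\in\mathcal P_k.$$
The left-hand side of (A.6) equals $\langle q',h-N(h)\rangle$, so it suffices to solve $v=N(f+v)$. We have $N(0)=0$. If $h$ and $\tilde h$ are bounded by $\sigma\le k^{-2}$, the two bounds in (A.4) give
$$\|N(h)-N(\tilde h)\|_\infty\le K\sigma\|h-\tilde h\|_\infty.$$
For $\sigma=2\theta^k$ and large $k$, we have $K\sigma\le1/2$. Hence $v\mapsto N(f+v)$ is a contraction of the ball of radius $\theta^k$ in $\mathcal P_k$. Its fixed point is $1$-Lipschitz in $f$ and vanishes at $f=0$. Thus $\|h\|_\infty\le2\|f\|_\infty$, and the last display with $\tilde h=0$ gives the bound on $v$. ∎

**Proof of Theorem 4, lower bound.** Let $k=\lceil(1+\tau)\ell_n/2\rceil$ with $\tau>0$. Apply Lemma A.4 with $\theta=R^{-1/2}$ and $f=\kappa e_k$, where $\kappa\in[a,4b]$. For large $n$, the function $m=U+h(U)$ belongs to $\mathcal M$. Since $e_k\perp\mathcal P_k$, the first $k$ moments of $m$ and $U$ agree. In particular, $\langle h,1\rangle=0$. By (A.5) and the bound on $v$, we have $\|h\|_2=(\kappa+o(1))\|e_k\|_2$, uniformly in $\kappa$.

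We now choose $\kappa$ to solve the remaining likelihood equation. Equation (A.6) with $q'=\pi_k$ gives $\langle h,\pi_k\rangle=-\mathbb E[B_q(m,U)]$. Therefore
$$\langle h,\log\rangle=\kappa\|e_k\|_2^2-\mathbb E[B_q(m,U)].$$
By (A.5), the last expectation lies between $\|h\|_2^2/(2b)$ and $\|h\|_2^2/(2a)$. For large $n$, the right-hand side is thus positive at $\kappa=a$ and negative at $\kappa=4b$. By continuity, it vanishes at some $\kappa$, which defines $h_n$ and $m_n$.

By (A.3), $\beta(m_n)=\beta_0$ and $d(m_n)\ge R^{-k}/K$. This proves (i) if $\tau$ is small and $I$ is close to $[a,b]$. Lemma A.3(ii) with $D^\circ=0$ gives $\|D_{m_n}\|\le n^{-(1+\tau)/2+o(1)}$, so (iii) follows from Lemma A.2(ii). Finally, $h_n$ is the sum of $\kappa(\log-s_k)$ and a polynomial in $\mathcal P_k$ of norm at most $KR^{-k}$. Markov's polynomial inequality, applied to this polynomial and to the terms of (A.2), gives (ii). Statements (i) and (iii) yield the lower bound on $\rho_n$. ∎

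**Proof of Theorem 5.** The level was established after Lemma A.2. For the estimator (4), we have $\mathbb E[(m-\bar m)\bar m]=0$. By Lemma A.3(i), splitting the sum at $t=\ell_n$,
$$d(m)^2\le\|m-\bar m\|_2^2=\mathbb E[m^2]-\mathbb E[\bar m^2]=-2\sum_{t\ge0}tD_m(t)\le C\ell_n^2\|D_m\|+n^{-1+o(1)}.\tag{A.7}$$
The upper bound follows from Lemma A.2(i).

For the lower bound, take any sequence $x_n\to0$ with $x_n\ge1/\log n$. Put $\delta=x_nn^{-1/2}$, $k=\lceil\ell_n\rceil$ and $T=\lfloor\ell_n/16\rfloor$. Let $D^\circ(t)$ equal $\delta$ for $0\le t<T$, $-\delta$ for $T\le t<2T$, and $0$ otherwise. The numbers $\zeta_j=\zeta_j(D^\circ)$ vanish for $j>2T$ and satisfy
$$\zeta_1=0,\qquad\zeta_2=2\delta T^2=n^{-1/2+o(1)},\qquad\max_j|\zeta_j|\le\delta(2T)^{2T+1}=n^{-3/8+o(1)}.$$

Define $w\in\mathcal P_k$ by $\langle ju^{j-1},w\rangle=\zeta_j$ for $1\le j\le k$. The coefficient bound and (A.4) give $\|w\|_\infty\le n^{-3/8+o(1)}$. By counting dimensions, there is a $z\in\mathcal P_{k+2}$ with $\|z\|_2=1$ that is orthogonal to $\mathcal P_k$ and to $\log$. Apply Lemma A.4 with $\theta=1/2$ and
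$$f=w+\lambda z+\kappa e_k,\qquad\tfrac12\sqrt{\zeta_2}\le\lambda\le2\sqrt{\zeta_2},\qquad|\kappa|\le n^{-1/3}.$$
This is allowed because $\|f\|_\infty\le n^{-1/4+o(1)}$. Uniformly on this rectangle, $\|v\|_\infty\le n^{-1/2+o(1)}$ and $\|h\|_2=\lambda(1+o(1))$. By (A.6), the function $m=U+h(U)\in\mathcal M$ satisfies $\mathbb E[m^j]-\mathbb E[U^j]=\zeta_j$ for $j\le k$. Hence $\langle h,1\rangle=0$, and
$$2\mathbb E[Uh(U)]=\zeta_2-\|h\|_2^2,\qquad\langle h,\log\rangle=\kappa\|e_k\|_2^2+\langle w+v,\log\rangle.$$

The first expression has opposite signs on the two sides of the rectangle where $\lambda$ is extreme. Since $\|e_k\|_2=n^{o(1)}$ and $1/3<3/8$, the second has opposite signs on the two sides where $\kappa$ is extreme. Both are continuous, so they have a common zero by the Poincaré–Miranda theorem.

At this zero, (A.3) gives $m_1=U$ and $d(m)\ge c\sqrt\delta\,\ell_n$. The equation $\mathbb E[Uh(U)]=0$ gives $\bar m=U$. By Lemma A.3(ii), $\|D_m\|\le\delta+n^{-1+o(1)}=o(n^{-1/2})$, so the power tends to $\alpha$. Thus $y_n=n^{1/4}\rho_n/\ell_n$ satisfies $y_n\ge c\sqrt{x_n}$ for large $n$.

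If $y_n\to0$ along a subsequence, we could choose $x_n=\max(y_n,1/\log n)$ there. This would give $x_n\ge c\sqrt{x_n}$, contradicting $x_n\to0$. Hence $\liminf_ny_n>0$. ∎

**Proof of Proposition 6.** Let
$$E_m(t,x)=\mathbb E\big[(F(t|m)-F(t|m_1))I_{\{X\le x\}}\big].$$
Replacing $\hat\beta_n$ by $\beta(m)$ changes $\nu_n$ by $O_{\mathbb P}(1)$, by (A.1). The maximal inequality used in Lemma A.2 still applies after multiplication by indicators of orthants, since orthants form a VC class (Pollard, 1990, Sections 5 and 7). So $\|\nu_n-\sqrt nE_m\|$ and the bootstrap critical values are $O_{\mathbb P}(1)$. Power at most $\gamma$ therefore implies $\|D_m\|\le\|E_m\|=O(n^{-1/2})$.

Summing $E_m(t,x)$ over $t$ and bounding the tail as in (A.7) gives
$$\sup_x\big|\mathbb E[(m-m_1)I_{\{X\le x\}}]\big|=O(n^{-1/2}\ell_n).$$
On a box containing the support of $H$, the function $m_1$ is a product of univariate functions of bounded variation. It is thus an integral of orthant indicators against a signed measure of uniformly bounded total variation. Hence $\mathbb E[(m-m_1)m_1]=O(n^{-1/2}\ell_n)$, and
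$$d(m)^2\le\|m-m_1\|_2^2=\zeta_2(D_m)-2\mathbb E[(m-m_1)m_1]=O(n^{-1/2}\ell_n^2).\qquad∎$$
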